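# Conjugate points and a Weyl law for constrained stochastic Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks how fast the eigenvalues of the stochastic Hamiltonian system (hybrid Monte-Carlo with the exact flow) decay on a compact constraint manifold with a smooth potential. Below the first conjugate time they decay faster than any power. Above it, the sum of the first $K$ squared singular values grows at least like $\log K$, so the transition operator is not Hilbert–Schmidt. Unless the manifold is aspherical, the second case occurs at every integration time. Under two quantitative nondegeneracy conditions we prove a Weyl law $k\lambda_k^2\to L$, whose exponent is independent of the dimension. If, in addition, the caustics do not overlap, then $L$ is an explicit integral over the set where momentum-invertibility fails. We verify the two conditions for force-free motion on every closed surface, for analytic potentials on a circle at almost every integration time, and for an example in each dimension.

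## 1 Introduction

Let holonomic constraints confine a mechanical system to a compact connected manifold $\Sigma$ of dimension $d$, without boundary, and let $V\in C^\infty(\Sigma)$ be its potential. The Gibbs measure is
$$\mu(dq)\propto e^{-\beta V(q)}\,d\sigma(q),$$
where $d\sigma$ is the surface element of the mass-weighted metric. Write $\Phi_t$ for the flow of $H=\frac12|p|^2+V(q)$ on $\mathscr B=T^*\Sigma\cong T\Sigma$. We fix $\tau>0$ and put
$$z=(q,p),\qquad (q',p')=\Phi_\tau(z),\qquad F_q(p)=q'.$$
The stochastic Hamiltonian system of Schütte [1] is the Markov chain $q_{k+1}=F_{q_k}(p_k)$, where each $p_k$ is drawn afresh from the Maxwell density $\varrho(p)=(\beta/2\pi)^{d/2}e^{-\beta|p|^2/2}$. Hartmann [2] extended it to constrained systems and studied the ergodicity of its hybrid Monte-Carlo realization. Its transition operator
$$Tf(q)=\int f(F_q(p))\,\varrho(p)\,dp \tag{1.1}$$
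is a self-adjoint contraction of $L^2(\mu)$.

**The eigenvalue problem** In [2] the chain is compared with a diffusion on $\Sigma$. For a diffusion, the $k$-th eigenvalue of the transition operator decays like $\exp(-ck^{2/d})$. We ask what replaces this law for $T$. The answer determines how well $T$ can be approximated by a model with $k$ states. It also decides whether $T$ is Hilbert–Schmidt, which is the main assumption of the variational approach to such models [3].

Let $s_k$ be the distance, in operator norm, from $T$ to the operators of rank less than $k$. If $T$ is compact, then $s_k=|\lambda_k|$, with the eigenvalues ordered by decreasing modulus. The sum
$$S(K)=\sum_{k\le K}s_k^2$$
is the optimal VAMP-2 score of rank $K$ in the terminology of [3].

**Main objective** We show that the answer is governed by the zeros of
$$J(q,p)=\det \mathbf DF_q(p),$$
the determinant in Schütte's momentum-invertibility condition [2, Definition 2.2]. Let $\tau_*\in[0,\infty]$ be the infimum of the times $\tau$ at which $J$ has a zero.

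Theorem 3.3 holds for all $\Sigma$ and $V$ as above. It says that $s_k$ decays faster than any power if $\tau<\tau_*$, and that $S(K)\ge c\log K$ if $\tau>\tau_*$. Moreover $\tau_*=0$ whenever the metric of $\Sigma$ has conjugate points. This includes every system on which the rotation group $SO(3)$ acts nontrivially.

Theorem 4.5 gives the exact asymptotics. Under the nondegeneracy conditions of Definition 4.1, $k\lambda_k^2$ converges. If also the overlap of caustics described in Definition 4.2 has measure zero, then
$$\lim_{k\to\infty}k\lambda_k^2=\frac2d\int_{\mathscr B}\varrho(p)\,\varrho(p')\,\boldsymbol\delta\big(J(q,p)\big)\,dz , \tag{1.2}$$
where $\boldsymbol\delta$ is the Dirac distribution and the integral is understood as in (4.1). For force-free motion on a closed surface the limit always exists, and (1.2) holds whenever the closed geodesics have measure zero.

## 2 Stochastic Hamiltonian systems on manifolds

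### 2.1 Two lines of earlier work

**Invertibility and square-integrable kernels** The ergodicity result of [1] needs $J\neq0$ only on a set of momenta of positive measure. Ghosh, Lu and Nowicki [4, Section 6] show that $T$ is Hilbert–Schmidt when $F_q$ is globally invertible with suitable Jacobian bounds. Lemma 3.1 below is of the same kind. For geodesic random walks, Sunada [5] studied spherical means, and Lebeau and Michel [6] obtained Weyl-type estimates for the eigenvalues of the ball walk near $1$. Our question concerns the eigenvalues near $0$ at a fixed integration time.

**Caustics** For $V=0$ the operator $T$ resembles the normal operator of the geodesic X-ray transform. Stefanov and Uhlmann [7] showed that a fold caustic contributes a Fourier integral operator of order $-d/2$ to the latter, and they determined when its canonical relation is a graph. Extensions are given in [8, 9]. Step 1 of Lemma 4.3 adapts this observation. The eigenvalue asymptotics further require control of the interference between caustics, of the points where the graph condition fails, and of unbounded momenta. We know of no earlier form of the lower bound in Theorem 3.3 or of (1.2).

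### 2.2 Symmetrization and Jacobi fields

Let $dz=d\sigma(q)\,dp$ be the Liouville measure. For a function $a$ on $\mathscr B$ define
$$T_au(q)=\int u(q')\,a(q,p)\,dp$$
on $L^2(\Sigma,d\sigma)$. The kernel of $T_a$ is the image of the measure $a\,dz$ under $G(z)=(q,q')$. By conservation of energy, conjugation with $e^{-\beta V/2}$ shows that $T$ is unitarily equivalent to $T_w$, where
$$w(z)=\sqrt{\varrho(p)\varrho(p')} .$$
We define $s_k(X)$ for any bounded operator $X$ as we did for $T$. We shall use
$$s_{j+k-1}(X+Y)\le s_j(X)+s_k(Y),\qquad s_k(X)\le k^{-1/2}\|X\|_{\rm HS}. \tag{2.1}$$

In a parallel orthonormal frame along the trajectory $(q_t,p_t)$ of $z$, the Jacobi equation reads
$$\ddot y+W_z(t)y=0,\qquad W_z(t)y={\rm Riem}(y,p_t)p_t+\nabla^2V(q_t)\,y .$$
Let $B_t$ be the matrix solution with $B_0=0$ and $\dot B_0=\mathbf 1$. Then $B:=B_\tau=\mathbf DF_q(p)$, $J=\det B$ and $|\det\mathbf DG|=|J|$. We put
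$$Z=\{z\in\mathscr B: J(z)=0\}.$$
A point $z$ lies in $Z$ exactly when $0$ is a Dirichlet eigenvalue of $-d^2/dt^2-W_z$ on $[0,\tau]$. The lowest Dirichlet eigenvalue, denoted $\ell(z)$, is continuous in $z$ and strictly decreasing in $\tau$.

For $R\geq1$, the substitution $p=R\tilde p$, $t=\tilde t/R$ replaces $V$ by $V/R^2$ and $\tau$ by $R\tau$. Gronwall's lemma therefore gives, in any fixed finite atlas,
$$|\partial^m\Phi_{\pm\tau}|\le e^{C_mR},\qquad |\partial^m w|\le e^{C_mR}e^{-\beta|p|^2/2}\qquad\text{for }|p|\le R. \tag{2.2}$$

## 3 The first conjugate time

**Lemma 3.1.** *If $\tau<\tau_*$, then $T_w$ has a smooth kernel.*

*Proof.* We first bound $J$ from below by Green's Riccati argument [10]. Fix $t_1\in(\tau,\tau_*)$, and let $\nu=C(1+|p|)$ be such that $\|W_z\|\le\nu^2$. On $(0,t_1]$ the symmetric matrix $U=\dot B_tB_t^{-1}$ solves $\dot U+U^2+W_z=0$. For a fixed unit vector $v$, the function $u=\langle Uv,v\rangle$ thus satisfies $\dot u\le\nu^2-u^2$. Since $u$ does not blow up before $t_1$, we have $u(t)\ge-\nu\coth\nu(t_1-t)$. Hence
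$$\frac{d}{dt}\log\det B_t={\rm tr}\,U\ge-C(1+|p|)\qquad\text{on }(0,\tau].$$
At $t_0=\min(\tau,1/\nu)$ we have $\|B_{t_0}-t_0\mathbf 1\|\le t_0/2$. It follows that $J\ge e^{-C(1+|p|)}$.

So every vector field $X$ on $\Sigma\times\Sigma$ lifts under $G$ to a vector field $\tilde X$ whose derivatives grow at most exponentially in $|p|$. By (2.2) we may integrate by parts:
$$\Big|\int (X_1\cdots X_m\psi)\circ G\;w\,dz\Big|=\Big|\int\psi\circ G\;\tilde X_m^*\cdots\tilde X_1^*w\,dz\Big|\le C\|\psi\|_\infty .$$
All derivatives of the kernel are therefore finite measures, and the kernel is smooth. □

The opposite case needs no information about the structure of $Z$.

**Lemma 3.2.** *If $\tau>\tau_*$, there is $c>0$ such that $S(K)\ge c\log K$ for all $K$.*

*Proof.* Some trajectory has a conjugate point before time $\tau$, so $\ell$ is negative somewhere. At $(q_0,0)$, with $q_0$ a maximum of $V$, we have $W_z\le0$ and hence $\ell>0$. Thicken an arc between two such points. This gives a coordinate box $[0,1]^{2d}\subset\mathscr B$ with $\ell>0$ on one face and $\ell<0$ on the opposite face.

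Every segment joining these faces meets $Z$. For small $r$ we can therefore choose $\asymp r^{1-2d}$ points of $Z$ in the box at mutual distance at least $r$. The balls of radius $r/2$ around them are disjoint, and their total $w\,dz$-measure is at least $cr$. At each centre $\mathbf DG$ is singular. By Taylor's formula, the image of each ball under $G$ lies in a box with $2d-1$ sides of length $O(r)$ and one side of length $O(r^2)$.

Partition $\Sigma$ into at most $K$ cells of diameter at most $\varepsilon=CK^{-1/d}$. Let $\Pi$ be the orthogonal projection onto the functions that are constant on cells. The kernel $f\ge0$ of $\Pi T_w\Pi$ is the average of $G_*(w\,dz)$ over products of cells. If $\varepsilon\le r^2$, the product cells that meet the above images have total volume at most
$$Cr^{1-2d}\,r^{2d+1}=Cr^2,$$
and the integral of $f$ over them is at least $cr$. The decreasing rearrangement of $f$ therefore satisfies
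$$\frac1t\int_0^tf^*\ge ct^{-1/2}\qquad\text{for }C\varepsilon\le t\le t_0,$$
with $t_0$ independent of $K$. Hardy's inequality gives $4\|f\|_2^2\ge c^2\log(t_0/C\varepsilon)$. Since $\|f\|_2^2=\|\Pi T_w\Pi\|^2_{\rm HS}\le S(K)$, the claim follows for large $K$. For the remaining $K$ use $S(K)\geq1$. □

We arrive at the following dichotomy.

**Theorem 3.3.** *Let $\Sigma$ be closed and connected, and let $V$ be smooth.*

1. *If $\tau<\tau_*$, then $s_k=O(k^{-m})$ for every $m$.*
2. *If $\tau>\tau_*$, then $S(K)\ge c\log K$. In particular $T$ is not Hilbert–Schmidt.*
3. *If the metric of $\Sigma$ has conjugate points, then $\tau_*=0$ for every $V$. This is the case if $\Sigma$ is not aspherical, if $SO(3)$ acts nontrivially on $\Sigma$, or if $\Sigma$ is a torus that is not flat.*

*Proof.* The first two assertions follow from the lemmas. For the third, choose a geodesic segment of duration $t$ on which the lowest Dirichlet eigenvalue is negative. This persists for the potential $V/R^2$ when $R$ is large. Rescaling gives $\tau_*\le t/R$, so $\tau_*=0$.

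If there are no conjugate points, the exponential map is a covering and $\Sigma$ is aspherical. A compact connected Lie group that acts effectively on a closed aspherical manifold is a torus [11], and a Riemannian torus without conjugate points is flat [12]. □

A molecule with fixed centre of mass, held together by regular bond-length constraints, thus falls under the second case for every $\tau>0$. The first case also occurs: if $\Sigma$ has nonpositive curvature and $\nabla^2V\le\nu^2$, then $\tau_*\ge\pi/\nu$.

## 4 The Weyl law

For $\xi\in T_q\Sigma$, let $E(z,\xi):T_q\Sigma\to T_{q'}\Sigma$ be the covariant derivative of $p\mapsto B(q,p)\xi$. For unit $\xi$ put
$$\gamma(z,\xi)=\|{\rm adj}\,B(z)\|\;|\det E(z,\xi)| ,$$
where ${\rm adj}$ denotes the adjugate matrix, equal to $1$ if $d=1$. Let $Z_0$ be the set of $z\in Z$ such that $\gamma(z,\xi)>0$ for a unit vector $\xi\in\ker B$.

At such a point the kernel is a line. If the unit vector $\eta$ spans $\ker B^T$, then
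$$\nabla J=\pm\|{\rm adj}\,B\|\,\langle\eta,(\nabla B)\xi\rangle\ne0,$$
where $\nabla$ is the covariant derivative in $z$. Hence $Z_0$ is a smooth hypersurface, and it is open in $Z$. We define
$$c(a)=\frac2d\int_{Z_0}a^2\,\frac{dS}{|\nabla J|},\qquad C_\tau=c(w)\in[0,\infty]. \tag{4.1}$$
The number $C_\tau$ is the right-hand side of (1.2).

**Definition 4.1.** *The system is tame at time $\tau$ if there are $C,\alpha>0$ such that the following hold for all $R\ge1$.*

*(A) For $|p|\le R$ and all unit vectors $\xi,\eta$,*
$$|B\xi|+|B^T\eta|+|\langle\eta,(\nabla B)\xi\rangle|\ge e^{-CR}.$$

*(B) For $0<r\le\delta$,*
$${\rm vol}\{(z,\xi):|p|\le R,\ |\xi|=1,\ |B\xi|\le r,\ \gamma(z,\xi)\le\delta\}\le e^{CR}r^d\delta^\alpha .$$

Condition (A) says quantitatively that $0$ is a regular value of $(z,\xi)\mapsto B\xi$ on the unit sphere bundle. With (2.2) it implies, for a larger $C$,
$${\rm vol}\{(z,\xi):|p|\le R,\ |\xi|=1,\ |B\xi|\le r\}\le e^{CR}r^d. \tag{4.2}$$
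Condition (B) allows $\gamma$ to vanish on a thin part of $\{B\xi=0\}$. Neither condition requires the caustics to be folds.

**Definition 4.2.** *Two distinct points $z,\tilde z\in Z_0$ are twins if $G(z)=G(\tilde z)$ and there are $\xi,\eta\neq0$ with*
$$\mathbf D\Phi_\tau(z)(0,\xi)=\mathbf D\Phi_\tau(\tilde z)(0,\xi)=(0,\eta).$$

Following the perturbation scheme of Birman and Solomyak [13], we split $T_w=T_{w\chi}+T_{w(1-\chi)}$ with a cut-off $\chi$, and prove that

1. the first term obeys a Weyl law,
2. the second term has a small value of $\limsup ks_k^2$.

### 4.1 Nondegenerate conjugate points

Let $\Delta\ge0$ be the Laplacian of $\Sigma$. We use the calculus of Fourier integral operators associated with canonical graphs [14, Section 25.3]. Such an operator of order $m$ maps $H^s$ to $H^{s-m}$, the class is closed under products and adjoints, and Egorov's theorem holds.

**Lemma 4.3.** *Let $a\in C_c^\infty(\mathscr B)$ be real, with $Z\cap{\rm supp}\,a\subset Z_0$. Then $L(a)=\lim ks_k(T_a)^2$ exists and is finite, and*
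$$\|e^{-h^2\Delta}T_a\|_{\rm HS}^2=(d\,L(a)+o(1))\log(1/h)\qquad\text{as }h\to0. \tag{4.3}$$
*If the points of $Z\cap{\rm supp}\,a$ with a twin in ${\rm supp}\,a$ form a null set in $Z_0$, then $L(a)=c(a)$.*

*Proof.* **Step 1: the canonical relation.** In canonical coordinates write $A=\partial q'/\partial q$ and $D=\partial p'/\partial p$. Symplecticity gives
$$\mathbf D\Phi_\tau(0,\xi)=(B\xi,D\xi),\qquad(\mathbf D\Phi_\tau)^{-1}(0,\eta)=(-B^T\eta,A^T\eta). \tag{4.4}$$
Up to a smooth density, the kernel of $T_a$ is locally
$$(2\pi)^{-d}\iint e^{i\eta\cdot(F_q(p)-y)}a(q,p)\,dp\,d\eta .$$
The phase is critical where $y=q'$ and $B^T\eta=0$. It is nondegenerate because $\nabla J\ne0$ there. In the $2d$ homogeneous variables $(|\eta|p,\eta)$ the amplitude has order $-d$, so $T_a$ is a classical Fourier integral operator of order $-d/2$. By (4.4) its canonical relation is
$$\{(q,\xi;q',\eta):\ \mathbf D\Phi_\tau(z)(0,\xi)=(0,\eta),\ \xi\ne0\}.$$

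Since $E$ is invertible, the equation $B(q,p)\xi=0$ determines $p$ locally as a smooth function of $(q,\xi)$. The relation is thus locally a canonical graph. In particular, every point of $Z_0$ has a neighbourhood in which $z$ is determined by $(q,\xi)$, and also by $(q',\eta)$. We call such neighbourhoods *small*. They contain no pair of twins.

Modulo a smoothing operator, $T_a$ is a finite sum of operators associated with graphs. Hence $T_a:L^2\to H^{d/2}$ is bounded and $s_k(T_a)=O(k^{-1/2})$.

**Step 2: traces.** We need a known trace formula [15, 16], whose proof we recall. Let $X$ be classical of order $-m$, associated with the graph of a homogeneous canonical transformation $\kappa$. Let $b\in C_c^\infty(T^*\Sigma\setminus0)$. Then
$$h^{d-m}\,{\rm tr}\big(X\,b(x,hD_x)\big)\quad\text{converges as }h\to0, \tag{4.5}$$
and the limit is zero if the fixed points of $\kappa$ in the microsupport of $X$ form a null set.

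Indeed, regions without fixed points contribute $O(h^\infty)$. Near a fixed point, choose coordinates in which $\kappa$ has a generating function $\Theta(x,\xi)$, homogeneous of degree one. The contribution to (4.5) is
$$\iint e^{i(\Theta(x,\xi)-x\cdot\xi)/h}\,\tilde b(x,\xi)\,dx\,d\xi+O(h),\qquad \tilde b\in C_c^\infty .$$
The critical points of the phase are the fixed points, and there the phase vanishes by Euler's identity. The integral over the open set of noncritical points tends to zero by the Riemann–Lebesgue lemma.

**Step 3: existence of the limit.** Let $\psi\in C_c^\infty((0,\infty);[0,1])$ equal $1$ on $[\varepsilon,1/\varepsilon]$, and put
$$X_h=h^{-d/2}\psi(h\sqrt\Delta)\,T_a.$$
These operators are uniformly bounded and have rank $O(h^{-d})$. By Egorov's theorem, $h^d\,{\rm tr}(X_hX_h^*)^j$ is, up to $o(1)$, a finite sum of terms (4.5). So it converges for every $j\geq1$. By the method of moments, $h^d\,\#\{k:s_k(X_h)>t\}$ converges for all but countably many $t>0$. Fix such a $t\in[1,2]$.

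The difference $h^{-d/2}T_a-X_h$ is the sum of an operator of rank at most $1+C\varepsilon^dh^{-d}$ and an operator of norm at most $\theta=C\varepsilon^{d/2}$. For $n(\lambda)=\#\{k:s_k(T_a)>\lambda\}$, inequality (2.1) now gives
$$(t+\theta)^{-2}\limsup_{\lambda\to0}\lambda^2n(\lambda)\le(t-\theta)^{-2}\liminf_{\lambda\to0}\lambda^2n(\lambda)+2C\varepsilon^d .$$
Letting $\varepsilon\to0$ shows that $\lambda^2n(\lambda)$ converges. Its limit is $L(a)$.

**Step 4: the value.** Let $\Pi_K$ project onto the first $K$ eigenfunctions of $\Delta$. Since $\|(1-\Pi_K)T_a\|^2\le C/K$, every orthogonal projection $\Pi$ of rank $K$ satisfies $\|T_a\Pi\|^2_{\rm HS}\le\|\Pi_KT_a\|_{\rm HS}^2+C$. Hence
$$\|\Pi_KT_a\|^2_{\rm HS}=\sum_{k\le K}s_k(T_a)^2+O(1)=(L(a)+o(1))\log K .$$
Summation by parts gives (4.3).

Next take $\psi(s)=\psi_0(s)-\psi_0(2s)$, where $\psi_0\in C_c^\infty(\mathbf R)$ equals $1$ near $0$. By Step 2, ${\rm tr}(\psi(h\sqrt\Delta)T_aT_a^*)$ converges. Summing over $h=2^{-j}$ and comparing with the last display, we find that its limit is $d\,L(a)\log2$.

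Write $a=\sum a_i$, with supports so fine that the union of any two that meet either misses $Z$ or lies in a small neighbourhood. If the supports of $a_i$ and $a_j$ are disjoint, the fixed points for $T_{a_i}T_{a_j}^*$ come from twins. Under our hypothesis these terms do not contribute to the limit.

The other products are pseudodifferential operators. With $z_\theta=\Phi_{-\tau}(q',p'+\theta)$ and $\pi(q,p)=q$,
$$T_{a_i}T_{a_j}^*u(q)=\iint a_i(z)\,a_j(z_\theta)\,u(\pi z_\theta)\,d\theta\,dp .$$
For $u(x)=e^{i\xi\cdot(x-q)}$ the phase is $-\theta\cdot B\xi+O(|\theta|^2)$, by (4.4). In a small neighbourhood it is stationary only where $\theta=0$ and $B\xi=0$. The Hessian in $(p,\theta)$ has a zero $pp$-block and off-diagonal blocks $-E$ and $-E^T$. So its signature is zero and its determinant has modulus $|\det E|^2$. The principal symbol is therefore $(2\pi)^da_ia_j/|\det E(z,\xi)|$, which is homogeneous of degree $-d$ in $\xi$.

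Since $\int\psi(s)\,ds/s=\log2$, summation over $i,j$ yields
$$d\,L(a)=\int_\Sigma\int_{|\xi|=1}\sum_{p:\,B\xi=0}\frac{a^2}{|\det E|}\,d\xi\,d\sigma=\int_{\mathscr B}a^2\int_{|\xi|=1}\boldsymbol\delta(B\xi)\,d\xi\,dz .$$
Near a matrix of corank one, the singular value decomposition gives $\int_{|\xi|=1}\boldsymbol\delta(B\xi)\,d\xi=2\,\boldsymbol\delta(\det B)$. Thus $L(a)=c(a)$. □

### 4.2 Degenerate points and large momenta

Near $Z\setminus Z_0$ the operator need not gain $d/2$ derivatives. We decompose it according to the size of $\gamma$, as is customary for degenerate Fourier integral operators [17]. We then estimate one part in operator norm and the other in Hilbert–Schmidt norm, using wave packets [18].

Let $\mathcal K(R_0,\delta_0)\subset Z_0$ be the compact set of all $z$ with $|p|\le R_0$ such that $B\xi=0$ and $\gamma(z,\xi)\ge\delta_0$ for some unit $\xi$.

**Lemma 4.4.** *Let the system be tame and let $\varepsilon>0$. If $R_0$ is large and $\delta_0$ is small, then every $\chi\in C_c^\infty(\mathscr B;[0,1])$ that equals $1$ near $\mathcal K(R_0,\delta_0)$ satisfies*
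$$\limsup_{k\to\infty}k\,s_k(T_{w(1-\chi)})^2\le\varepsilon .$$

*Proof.* By (2.1) and a fixed finite partition of unity, it suffices to treat an amplitude $a$ obtained from $w(1-\chi)$ by localizing $q$ and $q'$ to compact subsets of two charts. We regard $T_a$ as an operator on $L^2(\mathbf R^d)$ and absorb smooth densities into $a$.

Split $a=\sum_{R\ge2}a_R$ smoothly, with $a_R$ supported in $R-2\le|p|\le R$. The letter $\Lambda$ denotes bounds of the form $e^{CR}$. Here $C$ may change from line to line, but it does not depend on $R$, on $\chi$, or on the parameters $\omega,\delta$ below. The frequency $\omega$ is always large, depending on $\chi$. Fix an integer $N>2d+\alpha$ and write
$$[v]=(1+\sqrt\omega\,|v|)^{-N}.$$

**Step 1: wave packets.** Let $g$ be a Schwartz function with $\|g\|_2=1$ whose Fourier transform is supported in the ball of radius $1/4$. Put
$$g_{y,\eta}(x)=\omega^{d/4}g(\sqrt\omega(x-y))\,e^{i\omega\eta\cdot x}.$$
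The map $u\mapsto\langle u,g_{y,\eta}\rangle$ is an isometry into $L^2(dm)$, where $dm=(\omega/2\pi)^d\,dy\,d\eta$. Let $P_\omega$ be a Littlewood–Paley multiplier for frequencies between $\omega/2$ and $2\omega$. The transform of $P_\omega u$ vanishes unless $1/4\le|\eta|\le3$, and we restrict $\eta$ to this range.

The matrix of $T_{a_R}$ is
$$M_R=\langle T_{a_R}g_{y,\eta},g_{x,\xi}\rangle=\omega^{d/2}\int e^{i\omega\phi}\,g(\sqrt\omega(q'-y))\,\overline{g(\sqrt\omega(q-x))}\,a_R\,dz,$$
with $\phi(z)=\eta\cdot q'-\xi\cdot q$. Set
$$\Psi(z)=(q-x,\ q'-y,\ \nabla\phi),\qquad\nabla\phi=(A^T\eta-\xi,\ B^T\eta).$$
The derivatives of $\phi$ of any fixed order $\geq 2$ are bounded by $\Lambda$, uniformly in $\xi$. For large $\omega$ and $j\le6N$ we have $|\partial^ja_R|\le\Lambda e^{-\beta R^2/2}\omega^{j/2}$. Repeated integration by parts with the operator $(1-i\nabla\phi\cdot\nabla)/(1+\omega|\nabla\phi|^2)$ gives
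$$|M_R|\le\Lambda e^{-\beta R^2/2}\,\omega^{d/2}I,\qquad I=\int_{{\rm supp}\,a_R}[\Psi]^6\,dz. \tag{4.6}$$

By (4.4), $|B\xi|+|\eta-D\xi|\le\Lambda|\nabla\phi|$. Let hats denote unit vectors. Then also $|B\hat\xi|\le\Lambda|\nabla\phi|$, because either $|\xi|\ge\Lambda^{-1}$ or $|\eta-D\xi|\ge1/8$. Consequently
$$[\Psi]^6\le\Lambda\,[q-x]\,[q'-y]\,[\eta-D\xi]\,[\xi-A^T\eta]\,[B\hat\xi]\,[B^T\hat\eta]. \tag{4.7}$$

**Step 2: an integral bound.** Let $f(z)$ be a vector-valued map whose first and second derivatives are bounded by $\Lambda$. Let $0<\theta\le1$, and suppose that $|f|+|\mathbf Df\,\zeta|\ge\theta$ on a set $\Omega\subset{\rm supp}\,a_R$ for all unit vectors $\zeta$. Then
$$\int_\Omega[f]\,dz\le\Lambda\,\theta^{-4d}\omega^{-d}. \tag{4.8}$$
To see this, cover $\Omega$ by $\Lambda\theta^{-2d}$ balls of radius $\theta/\Lambda$. On each ball, either $|f|\ge\theta/4$ or $|f(z)-f(\tilde z)|\ge\theta|z-\tilde z|/4$. In both cases the ball contributes at most $C(\theta\sqrt\omega)^{-2d}$.

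The map $f=\Psi$ satisfies the hypothesis with $\theta=\Lambda^{-1}$. Indeed, suppose that $|\Psi|+|\mathbf D\Psi\,\zeta|\le s$ for a unit vector $\zeta=(u,v)$. Then $|u|\le s$, $|Bv|\le\Lambda s$ and $|B^T\eta|\le s$. By symmetry of the Hessian,
$$|\nabla(\eta\cdot Bv)|=|\nabla^2\phi\,(0,v)|\le\Lambda s .$$
The coordinate derivative on the left differs from the covariant one by at most $\Lambda(|Bv|+|B^T\eta|)$. So (A) forces $s\ge\Lambda^{-1}$. We conclude that
$$I\le\Lambda\,\omega^{-d}. \tag{4.9}$$

**Step 3: splitting.** The involution $z\mapsto z^*=(q',-p')$ preserves volume, and $B(z^*)=B(z)^T$. Let $\omega^{-1/2}\le\delta\le1$. Write $I=I_1+I_2$, where $I_1$ is the integral over those $z$ with
$$\gamma(z,\hat\xi)\ge\delta\quad\text{and}\quad\gamma(z^*,\hat\eta)\ge\delta .$$

The derivative of $f(z)=(q-x,B\hat\xi)$ is block triangular, with diagonal blocks $\mathbf 1$ and $E+O(\Lambda|B\hat\xi|)$. Hence (4.8) applies with $\theta=\delta/\Lambda$ on the set where $\gamma(z,\hat\xi)\ge\delta$. Together with (4.7) this gives
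$$\int I_1\,dm(y,\eta)\le\Lambda\,\delta^{-4d}\omega^{-d}.$$
The substitution $z\mapsto z^*$ gives the same bound for $\int I_1\,dm(x,\xi)$. By Schur's test, the kernel $\omega^{d/2}I_1$ has operator norm at most $\Lambda\delta^{-4d}\omega^{-d/2}$.

Now let $\mathcal S$ be any set of pairs $(z,\hat\xi)$ with $z\in{\rm supp}\,a_R$, and let $I_{\mathcal S}$ be the corresponding part of $I$. Use (4.9), and integrate (4.7) over $x,y,\eta$. The radial integral in $\xi$ converges because $[\xi-A^T\eta]\le\Lambda(1+|\xi|)^{-N}$. We obtain
$$\|\omega^{d/2}I_{\mathcal S}\|_{L^2(m\otimes m)}^2\le\Lambda\iint I_{\mathcal S}\,dm\,dm\le\Lambda\,\omega^{d/2}\int_{\mathcal S}[B\hat\xi]\,dz\,d\hat\xi . \tag{4.10}$$
Integrating over $x,y,\xi$ instead gives the same estimate for sets of pairs $(z^*,\hat\eta)$.

If $\gamma\le\delta$ on $\mathcal S$, the right-hand side of (4.10) is at most $\Lambda\delta^\alpha$. This follows by applying (B) with the parameters $2^j\omega^{-1/2}\le2^j\delta$ and summing over $j\ge0$. In particular $\|\omega^{d/2}I_2\|_{L^2}^2\le\Lambda\delta^\alpha$.

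Split $M_R$ in the ratio $I_1:I_2$ and sum over $R$. The Gaussian factor in (4.6) absorbs every $\Lambda$, so
$$T_aP_\omega=X+Y,\qquad\|X\|\le C\delta^{-4d}\omega^{-d/2},\qquad\|Y\|_{\rm HS}\le C\delta^{\alpha/2}. \tag{4.11}$$

We also apply (4.10) without splitting. As $\gamma\le\Lambda$, its right-hand side is always at most $\Lambda$. If $R\le R_0$, then $B\hat\xi=0$ implies $\gamma<\delta_0$ on ${\rm supp}\,a_R$. By compactness, $|B\hat\xi|$ is then bounded below where $\gamma\ge\delta_0$, and for large $\omega$ the bound improves to $\Lambda\delta_0^\alpha$. Therefore
$$\|T_aP_\omega\|_{\rm HS}\le\varepsilon_0:=C\big(\delta_0^{\alpha/2}+e^{-R_0}\big). \tag{4.12}$$

**Step 4: summation over frequencies.** For large $k$ let $\omega_1=k^{1/d}$, and write
$$1=P_{\le\omega_1}+\sum_{j\ge1}P_{2^j\omega_1}.$$
The operator $T_a$ sees only the restriction of a function to a fixed cube. On that cube the kernel of $P_{\le\omega_1}$ differs by $O(k^{-\infty})$ from its periodization over a cube twice as large. By Poisson summation, the latter has rank $O(k)$.

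Fix $j_0$. For $j\le j_0$ use (4.12). For $j>j_0$ use (4.11) with $\delta=2^{-j/16}$, which gives
$$\|X\|\le C2^{-jd/4}k^{-1/2},\qquad \|Y\|_{\rm HS}\le C2^{-j\alpha/32}.$$
By (2.1),
$$\sqrt k\,s_{Ck}(T_a)\le j_0\varepsilon_0+C2^{-cj_0}+o(1),$$
with $c,C>0$ independent of $\chi$. Choose first $j_0$ large and then $\varepsilon_0$ small. □

### 4.3 Eigenvalue asymptotics

The two lemmas combine to give our main result.

**Theorem 4.5.** *Let $\Sigma$ be closed and connected, let $V$ be smooth, and let $\tau>0$.*

1. *Without further assumptions, $\liminf_{K\to\infty}S(K)/\log K\ge C_\tau$.*
2. *If the system is tame, then $T$ is compact and*
$$L=\lim_{k\to\infty}k\lambda_k^2$$
*exists and is finite. Moreover $L\ge C_\tau$, and $L>0$ if $\tau>\tau_*$.*
3. *If the system is tame and almost no point of $Z_0$ has a twin, then $L=C_\tau$.*

*Proof.* For the first part, take finitely many smooth functions $0\le a_i\le w$ with disjoint compact supports, each in a small neighbourhood. They can be chosen so that $\sum c(a_i)$ exceeds any given number below $C_\tau$. The heat kernel is positive, so the kernel of $e^{-h^2\Delta}T_w$ dominates the sum of the nonnegative kernels of the $e^{-h^2\Delta}T_{a_i}$. Lemma 4.3 gives
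$$\|e^{-h^2\Delta}T_w\|_{\rm HS}^2\ge\sum_i\|e^{-h^2\Delta}T_{a_i}\|_{\rm HS}^2=\Big(d\sum_ic(a_i)+o(1)\Big)\log\frac1h .$$
For $h=K^{-(1-\varepsilon)/d}$, Weyl's law for $\Delta$ bounds the left-hand side by $\|\Pi_KT_w\|^2_{\rm HS}+o(1)\le S(K)+o(1)$. Let $\varepsilon\to0$.

Now let the system be tame. Since $Z\setminus Z_0$ is closed, we can choose $\chi$ in Lemma 4.4 with $Z\cap{\rm supp}\,\chi\subset Z_0$. For $0<\theta<1$, inequality (2.1) gives
$$\limsup\sqrt k\,s_k\le\sqrt{\frac{L(w\chi)}{1-\theta}}+\sqrt{\frac\varepsilon\theta},\qquad\sqrt{L(w\chi)}\le\frac{\liminf\sqrt k\,s_k}{\sqrt{1-\theta}}+\sqrt{\frac\varepsilon\theta}.$$
Take $\theta=\sqrt\varepsilon$ and let $\varepsilon\to0$. Then $L$ exists, is finite, and equals $\lim L(w\chi)$. The lower bounds on $L$ follow from the first part and from Lemma 3.2.

In the last case $L(w\chi)=c(w\chi)$. This tends to $C_\tau$ because the sets $\mathcal K(R_0,\delta_0)$ exhaust $Z_0$. □

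## 5 Examples and related problems

### 5.1 Force-free motion on a surface

For a unit tangent vector $v$ of a surface, let $j_v$ be the scalar Jacobi field along the geodesic of $v$ with $j_v(0)=0$ and $j_v'(0)=1$.

**Proposition 5.1.** *Let $\Sigma$ be any smooth closed connected surface, let $V=0$, and let $\tau>0$. Then $L=\lim k\lambda_k^2$ exists and is finite. It is positive if and only if $\Sigma$ has conjugate points. If the closed geodesics have measure zero in the unit tangent bundle $S\Sigma$, then*
$$L=\Big(\frac{\beta}{2\pi\tau^2}\Big)^2\int_{S\Sigma}\ \sum_{r>0:\ j_v(r)=0}\frac{r^2e^{-\beta r^2/\tau^2}}{|j_v'(r)|}\,dv. \tag{5.1}$$

*Proof.* Write $p=rv/\tau$. In the parallel frame $(v,v^\perp)$ we have $B=\tau\,{\rm diag}(1,j_v(r)/r)$.

Let $z\in Z$ and $\xi=v^\perp$. The vector $Ev$ is normal to the geodesic and has length $\tau^2|j_v'(r)|/r$. Differentiating the Gauss lemma $\langle B\xi,Bp\rangle=\tau^2\langle\xi,p\rangle$ in the direction $\xi$ shows that $E\xi$ has tangential component $\tau^2/r$. Hence
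$$\gamma(z,\xi)=\tau^5|j_v'(r)|/r^2 .$$

Gronwall's lemma gives $j_v^2+j_v'^2\ge e^{-Cr}$. So $\gamma\ge e^{-CR}$ where $B\xi=0$ and $|p|\le R$. By the same bound, if $|B\xi|\le e^{-C'R}$ with $C'$ large, then $(z,\xi)$ lies within $e^{CR}|B\xi|$ of a zero of $B\xi$. As $\gamma$ is Lipschitz with constant $e^{CR}$, we obtain, for a larger $C$,
$$|B\xi|+\gamma(z,\xi)\ge e^{-CR}\qquad\text{for }|p|\le R,\ |\xi|=1 .$$
This implies (A), because $|\langle\eta,(\nabla B)\xi\rangle|\ge|E^T\eta|$. The set in (B) is empty if $2\delta<e^{-CR}$, and otherwise (B) follows from (4.2). So the system is tame. The statement on positivity follows from Theorem 3.3.

The momenta of two twins are orthogonal to the same $\xi$. They therefore describe one geodesic $x(\cdot)$ at two signed lengths $r\ne\tilde r$ with $x(r)=x(\tilde r)$. Both final velocities are orthogonal to $\eta$, so $\dot x(\tilde r)=\pm\dot x(r)$. The minus sign would force $\dot x=0$ at the midpoint. Hence the geodesic is closed.

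The map $Z\to S\Sigma$ is a local diffeomorphism, so under our hypothesis the twins form a null set. Inserting $J=\tau^2j_v(r)/r$ and $dz=\tau^{-2}r\,dr\,dv$ into (4.1) gives (5.1). □

The constant (5.1) is exponentially small as $\tau\to0$. This is consistent with the diffusion picture for the leading eigenvalues.

### 5.2 Analytic potentials

**Lemma 5.2.** *Let the metric and $V$ be real analytic. Suppose that $|J|$ is bounded away from zero outside a compact set, that $\nabla J\ne0$ on $Z$, and that every component of $Z$ meets $Z_0$. Then the system is tame.*

*Proof.* Outside the compact set we have $|B\xi|\ge e^{-CR}$, and both conditions are immediate. Inside it, $\nabla J\neq0$ implies that $B$ has corank one on $Z$, and (A) follows by compactness.

On the compact analytic manifold $\{B\xi=0,\ |\xi|=1\}$, the function $\det E$ is analytic and does not vanish identically on any component. So the set $\{\gamma\le\delta\}$ has measure $O(\delta^\alpha)$ in this manifold, for some $\alpha>0$. The manifold has codimension $d$. The set $\{|B\xi|\le r\}$ lies in a tube of radius $O(r)$ around it, across which $\gamma$ varies by $O(r)$. This gives (B). □

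**Proposition 5.3.** *A circle with an analytic potential is tame for almost every $\tau$. For these $\tau$, the limit $\lim k\lambda_k^2$ exists and is finite.*

*Proof.* For large $|p|$ the velocity never vanishes, and $J=pp'\int_0^\tau p_t^{-2}\,dt$ tends to $\tau$ as $|p|\to\infty$. The zeros of $t\mapsto B_t$ are simple. By Sard's theorem, $0$ is therefore a regular value of $J$ for almost every $\tau$. Then $Z$ consists of finitely many closed curves. On none of them can $\gamma=|\partial_pJ|$ vanish identically, since such a curve would lie in a line $q={\rm const}$. □

**Proposition 5.4.** *Let $d\geq2$, let $\Sigma=(\mathbf R/2\pi\mathbf Z)^d$ be flat, and let*
$$V(q)=-\cos q_1+b\,(\cos q_1+\sin q_1)\sum_{j\ge2}(1-\cos q_j)$$
*with $b>0$ small. Then $\tau_*=\pi$. For all $\tau>\pi$ close enough to $\pi$, formula (1.2) holds with a positive finite limit.*

*Proof.* **The set $Z$.** The origin is an equilibrium with Hessian ${\rm diag}(1,b,\dots,b)$. Everywhere $\nabla^2V={\rm diag}(\cos q_1,0,\dots,0)+O(b)$. For $|q_1|\le1/2$ the largest eigenvalue is at most $\partial_1^2V+Cb^2\sum_{j\ge2}\sin^2q_j$. It follows that $\nabla^2V\le1-c|q|^2$ on the whole torus, where $|q|$ is the distance to the origin. Thus $\tau_*=\pi$.

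At $\tau=\pi$ we have $\ell(0)=0$. Splitting a test field into its $\sin t$ mode and the rest gives
$$\ell(z)\ge c\int_0^\pi|q_t|^2\sin^2t\,dt\ge c'\min(|z|^2,1).$$
The last inequality follows by linearization for small $z$, from the rapid rotation of some coordinate for large $p$, and by compactness in between. For $\tau$ near $\pi$, the second Dirichlet eigenvalue is at least $1/2$ for all $z$.

Near $(z,\tau)=(0,\pi)$, the functions $J$ and $\ell$ are analytic, have the same zeros, and have nonzero $\tau$-derivatives. So they differ by a nonvanishing factor. Let $\tau=\pi+\varepsilon^2$. By the Morse lemma, $Z$ is a sphere on which $|z|\asymp\varepsilon$ and $\nabla J\ne0$. Away from the origin $\ell$ is bounded below and $W_z$ is bounded, so $B^{-1}$ is bounded there.

**A point of $Z_0$.** At the origin $\partial_1\partial_i\partial_jV$ equals $b$ for $i=j\ge2$ and vanishes otherwise. Put $y(t)=\sin(\sqrt b\,t)/\sqrt b$. For $z=0$, $\tau=\pi$ and $\xi=e_1$, the second variational equation gives
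$$E={\rm diag}(0,-\nu,\dots,-\nu),\qquad \nu=b\int_0^\pi y(\pi-t)\,y(t)\sin t\,dt>0 .$$
On $Z$, with $\xi\in\ker B$ near $e_1$, the matrix $E$ differs from this by $O(\varepsilon)$. In orthonormal bases beginning with $\xi$ and $\eta$, its first row is $\pm\nabla_pJ/\|{\rm adj}\,B\|$, and its first column is $O(\varepsilon)$. Hence
$$|\det E|=c\,|\partial_{p_1}J|+O(\varepsilon^2),\qquad c>0 .$$
Where $Z$ meets the $p_1$-axis we have $|\partial_{p_1}J|\asymp\varepsilon$. So $Z_0\ne\emptyset$, and Lemma 5.2 applies.

**Twins.** Near the origin use the coordinates $u=(q,q_2',\dots,q_d')$ and $p_1$, and write $q_1'=f(u,p_1)$. The derivative $\partial_{p_1}f$ is a nonvanishing multiple of $J$. Since $\ell$ has a nondegenerate minimum, $\partial_{p_1}^3f\ne0$. By Rolle's theorem, $f(u,\cdot)$ cannot have two critical points with the same value. There are thus no twins, and Theorem 4.5 applies. □

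In particular, the logarithmic lower bound of Theorem 3.3 is of optimal order in every dimension.

### 5.3 Related problems

Some nondegeneracy is necessary in the second part of Theorem 4.5. Consider the free spherical top in quaternions, that is, the round $S^3$ with $V=0$. Let $f$ be the density of $\tau|p|$. The spherical harmonics of degree $l$ have multiplicity $(l+1)^2$ and eigenvalue
$$\frac1{l+1}\int_0^\infty\frac{\sin(l+1)r}{\sin r}\,f(r)\,dr .$$
Along even $l$ the integral tends to $\pi\sum_{m\ge1}f(m\pi)>0$. Hence $s_k\ge ck^{-1/3}$.

We expect tameness to hold for typical systems in every dimension, but we have proved it only in the cases above. Theorem 3.3 also leaves open the borderline time $\tau=\tau_*$. Finally, all our results concern the exact flow. The Metropolis-adjusted RATTLE scheme of [2] contains a multiplication operator coming from rejections, and its spectrum needs a separate treatment.
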